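\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\range}{\operatorname{range}}

\title{Logarithmic Regret in Degenerate LQR\\ under Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular input penalty can make polylogarithmic regret possible in online linear quadratic control even though the system is not identifiable under optimal feedback. The known guarantee assumes white process noise. We determine which model classes admit logarithmic regret when the disturbances are bounded and otherwise arbitrary. For an affine class of controllable systems, the minimax regret over $T$ rounds against the best stable gain in hindsight is $\Theta(\log T)$ if the model uncertainty is matched by the unpenalized inputs, and $\Theta(\sqrt T)$ in every other case. One deterministic algorithm attains both rates on every disturbance sequence, and the lower bounds need only an arbitrarily small coloring of i.i.d.\ noise. With a positive definite input penalty, any single unknown parameter therefore costs $\sqrt T$, even if the input matrix is known. For underactuated systems we obtain the sharp interpolation $\Theta(\log T+\chi\sqrt T)$, where $\chi$ is an explicit measure of mismatch. As an example, a cart--pole with unknown masses and actuator gain admits logarithmic regret under minimum variance control.
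\end{abstract}

\section{Introduction}
In the linear--quadratic regulator (LQR) with unknown dynamics $x_{t+1}=Ax_t+Bu_t+w_t$, prior knowledge can lower the regret from $\sqrt T$ to a power of $\log T$. \citet{vzl} showed that a singular input penalty $R$ reduces the knowledge needed: for $R=0$, the range of $B$ is enough. Such results use the whiteness of the noise, which allows every correlation between consecutive states to be attributed to the plant. If the disturbance has dynamics of its own, then even the closed loop $A+BK$ cannot be inferred from data collected under the gain $K$.

We ask whether a singular penalty still helps in this situation. It does, and among affine model classes nothing else does. Logarithmic regret under arbitrary disturbances is attainable exactly when every model error could be canceled by inputs that cost nothing.

\subsection{Related Work}
\paragraph{Fast rates under stochastic noise.}
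The optimal regret for fully unknown systems is of order $\sqrt T$ \citep{sf}, whereas polylogarithmic regret is possible when $B$ is known \citep{cck,jp}. Building on \citet{zs}, \citet{liua} showed for $R\succ0$ that \emph{controller identifiability} (CI) separates the two local minimax rates. \citet{vzl} extended CI to $R\succeq0$ and proved that it yields $O(\log^2T)$ expected regret. \citet{liub} classified minimax rates for partially observed Gaussian systems with $R\succ0$.

\paragraph{Adversarial disturbances.}
We use the regret criterion of \citet{abhks}. For \emph{known} dynamics, \citet{fs} and \citet{sim} obtained polylogarithmic regret. \citet{xu} obtained $O(\log T)$ by tracking an exponentially weighted average of the counterfactual trajectories of the benchmark gains. For \emph{unknown} dynamics, the rates are $\widetilde O(T^{2/3})$ for convex costs \citep{hks} and $\widetilde O(\sqrt T)$ for strongly convex costs and an oblivious adversary \citep{sim}. We know of no earlier logarithmic bound for this criterion with unknown dynamics. Our algorithm builds on that of \citet{xu}, and we borrow its use of a negative variance term \citep{hzc} to pay for tracking. The additional difficulty is that neither the disturbances nor the counterfactual trajectories can be computed when the model is unknown. Identification by large inputs is due to \citet{ch}, and quadratic sensitivity of the regret to model error appears in \citet{sim}.

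\paragraph{Matched uncertainty.}
The requirement that uncertainty enter through the input channel is a classical sufficient condition in robust and adaptive control \citep{cl}. \citet{bts} used it to prove $\widetilde O(\sqrt T)$ regret for nonlinear systems under stochastic noise. It is also classical that self-tuning minimum variance regulators can tolerate colored noise \citep{aw}, and that feedback confounds the plant with the noise model \citep{fl}. Our results show that a matching condition restricted to $\ker R$ is both necessary and sufficient for logarithmic regret.

\subsection{Contributions}
We determine the order of the minimax regret for affine classes of controllable systems and all $R\succeq0$.
\begin{itemize}
\item Section~\ref{sec:match} defines the mismatch $\chi$ of a class. It can be computed before learning, and it vanishes exactly when all model errors take values in $B\ker R$.
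\item Section~\ref{sec:upper} gives a deterministic algorithm with regret $O(\log T+\chi\sqrt T)$ on every bounded disturbance sequence. It does not need an initial stabilizing controller.
\item Section~\ref{sec:lower} proves that $\log T$ regret is always unavoidable, and that $\sqrt T$ regret is unavoidable in every class with $\chi>0$, including classes that satisfy CI everywhere.
\item Section~\ref{sec:mvc} treats minimum variance control (MVC), small input penalties, and the cart--pole.
\end{itemize}

\section{Problem Setting}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $[X;Y]$ for vertical stacking, and $X^\dagger$ for the pseudoinverse.

\subsection{Degenerate LQR with Adversarial Disturbances}
\paragraph{Dynamics and model class.}
With $z_t=[x_t;u_t]\in\R^{n+m}$ and $\Theta_\star=[A_\star\ B_\star]$, the system is
\[
x_{t+1}=\Theta_\star z_t+w_t,\qquad x_1=0,\qquad \|w_t\|\le1 .
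\]
The learner observes the states and chooses the inputs causally, possibly using an independent random seed. It knows the horizon $T$ and a compact set $\cD\ni\Theta_\star$ contained in an affine class $\mathcal C=\Theta_0+\cH$. Here $\cH$ is a $p$-dimensional linear space of matrices $H=[H_A\ H_B]$.

\paragraph{Cost.}
The stage cost is $\|z\|_W^2=x^\top Qx+u^\top Ru$, where $W=\operatorname{diag}(Q,R)$ is known. We call a triple $([A\ B],Q,R)$ \emph{regular} if $(A,B)$ is controllable, $Q\succ0$, $R\succeq0$, and $\ker R\cap\ker B=\{0\}$. This is the assumption of \citet{vzl} with controllability in place of stabilizability. For a regular triple, $K_\Theta$ denotes the Riccati gain (Appendix~\ref{app:tech}).

\begin{assumption}\label{ass}
The triple $(\Theta,Q,R)$ is regular for every $\Theta\in\cD$, and there is $r>0$ such that $\Theta_0+H\in\cD$ for all $H\in\cH$ with $\|H\|_F\le r$.
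\end{assumption}

\paragraph{Regret.}
Let $\cK(\Theta)$ be the set of gains with $\|K\|\le\kappa$ and $\|(A+BK)^j\|\le\kappa\rho^j$ for all $j\ge0$. Let $z^K_t$ be the trajectory that the feedback $K$ would produce on $\Theta_\star$ under the realized disturbances. The regret and the minimax regret are
\[
R_T=\sum_{t=1}^T\|z_t\|_W^2-\min_{K\in\cK(\Theta_\star)}\sum_{t=1}^T\|z^K_t\|_W^2,
\qquad
\mathfrak R_T=\inf_{\text{policies}}\ \sup_{\Theta_\star\in\cD}\ \sup_{w_1,\dots,w_T}\E[R_T].
\]

\begin{remark}[Constants]\label{rem:const}\upshape
To compare different classes and penalties, we fix a compact set $\cS$ of regular triples that contains $\cD\times\{(Q,R)\}$. For a single problem, one can take equality. We fix any $\kappa\ge\kappa_0$ and $\rho\in[\rho_0,1)$, with $\kappa_0,\rho_0$ from Lemma~\ref{lem:ric}, so that $\cK(\Theta)$ contains a neighborhood of $K_\Theta$. The positive constants $c,C$ may change from line to line. They depend only on $(\cS,\kappa,\rho)$ unless stated otherwise.
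\end{remark}

\subsection{Matched Uncertainty}\label{sec:match}
A model error $H$ adds $Hz$ to the next state. An input correction $\Delta z$ has the same effect if $H=B\Delta$, and it leaves the cost unchanged if $R\Delta=0$. We measure how far these two equations are from being solvable. For $\Theta=[A\ B]\in\cD$, the matrix $N_\Theta=[B;R]$ has full column rank. Put $\Pi_\Theta=I-N_\Theta N_\Theta^\dagger$ and
\begin{equation}\label{eq:mu}
\mu_\Theta(H)=\min_{\Delta}\bigl(\|H-B\Delta\|_F^2+\|R\Delta\|_F^2\bigr)^{1/2}=\bigl\|\Pi_\Theta[H;0]\bigr\|_F .
\end{equation}

\begin{definition}
Let $\chi(\Theta)=\max\{\mu_\Theta(H):H\in\cH,\ \|H\|_F\le1\}$. The mismatch of the class is $\chi=\chi(\Theta_0)$. The class is matched if $\chi=0$, that is, if $\range(H)\subseteq B_0\ker R$ for every $H\in\cH$, where $\Theta_0=[A_0\ B_0]$.
\end{definition}

Thus $\chi$ is the norm of a known linear map. The next lemma, proved in Appendix~\ref{app:match}, shows that the reference model matters only up to a constant factor.

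\begin{lemma}\label{lem:match}
Under Assumption~\ref{ass}, $c\chi\le\chi(\Theta)\le C\chi$ for all $\Theta\in\cD$. A matched class satisfies CI at every model in $\cD$.
\end{lemma}

\paragraph{Example.}
Let $x_{t+1}=ax_t+bu_t+w_t$ with $b\ne0$. If $R=0$, the class with both coefficients unknown is matched. If $R>0$, only a single point is matched. In particular, the class with known $b$ and unknown $a$ then satisfies CI but is not matched.

\section{Main Results}
The upper and lower bounds of this section combine into the following classification.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, as $T\to\infty$,
\[
\mathfrak R_T\asymp\begin{cases}\log T&\text{if the class is matched,}\\ \sqrt T&\text{otherwise.}\end{cases}
\]
If $m<n$, then for all $T\ge2$, with constants depending only on $(\cS,\kappa,\rho,r)$,
\[
c\bigl(\log T+\chi\sqrt T\bigr)-C\ \le\ \mathfrak R_T\ \le\ C\bigl(\log T+\chi\sqrt T\bigr).
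\]
\end{theorem}

\subsection{Regret Upper Bound}\label{sec:upper}
\subsubsection{Algorithm}
Algorithm~\ref{alg} begins with a short deterministic experiment. Let $\bar u_1,\dots,\bar u_{\tau_0}$ consist of the $m$ standard basis vectors, with $n$ zero inputs before, between, and after them, so that $\tau_0=(m+1)n+m$. The learner plays this sequence with amplitude $a$ and retains the models
\begin{equation}\label{eq:conf}
\hat\cD=\{\Theta\in\cD:\|x_{t+1}-\Theta z_t\|\le1\text{ for all }t\le\tau_0\}\ni\Theta_\star .
\end{equation}
It picks $\hat\Theta=[\hat A\ \hat B]\in\hat\cD$ and applies $\hat K=K_{\hat\Theta}$ until time $\tau=\tau_0+1+\lceil\log a/\log(1/\rho)\rceil$.

From then on, it aggregates \emph{experts} $\xi=(\Theta,K)$ with $\Theta\in\hat\cD$ and $K\in\cK(\Theta)$. Each expert reconstructs the disturbances with its own model and simulates its own gain on them:
\begin{equation}\label{eq:expert}
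x^\xi_\tau=x_\tau,\qquad z^\xi_t=[x^\xi_t;Kx^\xi_t],\qquad x^\xi_{t+1}=\Theta z^\xi_t+(x_{t+1}-\Theta z_t).
\end{equation}
Let $\Xi$ be a maximal $1/T$-separated set of experts in the Frobenius norm, so that $|\Xi|\le(CT)^{p+mn}$. We write $\langle\cdot\rangle_t$ for the average over $\Xi$ with probability weights
\begin{equation}\label{eq:weights}
\pi_t(\xi)\propto\exp\Bigl(-\eta\sum_{s=\tau}^{t-1}\|z^\xi_s\|_W^2\Bigr).
\end{equation}
Finally, $\Delta_\xi=N_{\hat\Theta}^\dagger[\Theta-\hat\Theta;0]$ is the input correction that best imitates the model of expert $\xi$, in the sense of \eqref{eq:mu}. The input solves
\begin{equation}\label{eq:input}
u_t=\hat Kx_t+\bigl\langle(K-\hat K)x^\xi_t+\Delta_\xi(z^\xi_t-z_t)\bigr\rangle_t .
\end{equation}
This equation is linear in $u_t$, which also appears in $z_t$. It has a unique solution when all $\|\Delta_\xi\|\le1/2$.

\begin{algorithm}[ht]
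\caption{Counterfactual tracking with an uncertain model}\label{alg}
\begin{algorithmic}[1]
\Require horizon $T$, set $\cD$, benchmark parameters $\kappa,\rho$, amplitude $a$, learning rate $\eta$
\State play $u_t=a\bar u_t$ for $t\le\tau_0$
\State form $\hat\cD$ by \eqref{eq:conf}, and choose $\hat\Theta$ and $\Xi$
\State play $u_t=\hat Kx_t$ for $\tau_0<t<\tau$
\For{$t=\tau,\dots,T$}
\State play the solution $u_t$ of \eqref{eq:input} and observe $x_{t+1}$
\State update the experts by \eqref{eq:expert} and the weights by \eqref{eq:weights}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret guarantee}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. There are $a_0\ge1$ and $\eta>0$, depending only on $(\cS,\kappa,\rho)$, such that Algorithm~\ref{alg} with $a=\max\{a_0,(\chi^2T)^{1/4}\}$ satisfies
\[
R_T\le C\bigl(\log T+\chi\sqrt T\bigr)
\]
for every $T\ge2$, every $\Theta_\star\in\cD$, and every disturbance sequence with $\|w_t\|\le1$.
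\end{theorem}

\paragraph{Proof sketch.}
The difference between an expert's trajectory and the learner's obeys that expert's model, with no disturbance. These differences follow different dynamics for different experts, so their average does not follow any one model. In a matched class, however, the cost-free corrections $\Delta_\xi$ turn all of them into trajectories of the single model $\hat\Theta$. They can then be averaged, and \eqref{eq:input} steers the average to zero. Convexity makes the learner cheaper than the average expert by the mean square of the differences. This saving absorbs the effect of changing the weights. It also reduces the cost of an unmatched error of size $\mu$ to $\mu^2T$. The experiment costs $O(a^2)$ and leaves $\mu=O(\chi/a)$, which explains the choice of $a$. Appendix~\ref{app:upper} contains the proof.

\paragraph{What is identified.}
For a matched class, the experiment has constant length and amplitude. The proof uses only the constant accuracy that it provides, and it never requires the weights to concentrate near $\Theta_\star$. Because the bound holds for each sequence, it also covers adversaries that react to the inputs.

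\paragraph{Computation.}
The number of experts is polynomial in $T$ for fixed dimensions but exponential in $p+mn$. Theorem~\ref{thm:upper} identifies the attainable rate and does not provide an efficient implementation.

\subsection{Regret Lower Bound}\label{sec:lower}
The lower bounds use a very weak adversary. Let $\zeta_t\in\R^n$ be i.i.d., with independent coordinates of density $b^{-1}\cos^2(\pi s/(2b))$ on $[-b,b]$, where $b=1/(2\sqrt n)$. Then $\|\zeta_t\|\le1/2$, $\E\zeta_t=0$, and $\E\zeta_t\zeta_t^\top=\sigma^2I$ with $\sigma>0$. For $0<\omega\le1/2$, we call a disturbance \emph{$\omega$-white} if $w_t-\zeta_t$ is a fixed linear function of $\zeta_1,\dots,\zeta_{t-1}$ and $\|w_t-\zeta_t\|\le\omega$. Such a disturbance does not react to the learner.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold and fix $\omega\in(0,1/2]$. The following holds for every $T\ge2$ and every policy, with constants depending only on $(\cS,\kappa,\rho,r,\omega)$.
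\begin{enumerate}
\item[(i)] For $\Theta_\star=\Theta_0$, some $\omega$-white disturbance gives $\E[R_T]\ge c\log T-C$.
\item[(ii)] Suppose that $B\ker R\ne\R^n$ for every triple in $\cS$. Then some $\Theta_\star\in\cD$ and some $\omega$-white disturbance give $\E[R_T]\ge c\chi\sqrt T-C$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
For (ii), we first select a gain $K$ and a slightly colored disturbance for which $K$ is optimal on $\Theta_0$ among all causal policies, up to a constant. We then move the model by $\delta H$ and alter the disturbance so that $K$ produces the same trajectory as before. Detecting the change requires deviations from $K$ of energy $\delta^{-2}$. Ignoring it costs $T\|g_\delta\|_F^2$, where $g_\delta$ determines the gradient of the cost at $K$ in the new scenario. The main step is algebraic. By varying the color of the noise, we show that every unmatched direction $H$ can be made to give $\|g_\delta\|_F\asymp\delta\mu_{\Theta_0}(H)$. Balancing the two costs gives $\chi\sqrt T$. Part (i) uses the same disturbances with the model held fixed. Appendix~\ref{app:lower} contains the proof.

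\medskip
The hypothesis of (ii) always holds when $m<n$. By Lemma~\ref{lem:match}, it also holds for $\cS=\cD\times\{(Q,R)\}$ whenever $\chi>0$, since $B\ker R=\R^n$ would give $\chi(\Theta)=0$. An $\omega$-white disturbance is a mixture of admissible deterministic sequences. Hence Theorems~\ref{thm:upper} and~\ref{thm:lower} imply Theorem~\ref{thm:main}.

For $R\succ0$, every class with $p\ge1$ is unmatched. The fast rates available for known $B$, or more generally under CI, then have no counterpart that tolerates a small unknown coloring of the noise. This is not an effect of hindsight, because the proof compares the learner only with nonrandom gains.

\section{Minimum Variance Control}\label{sec:mvc}
When $R=0$, matching means that the unactuated equations of the plant are known. The actuated equations may be entirely unknown.

\begin{corollary}\label{cor:mvc}
Let Assumption~\ref{ass} hold with $R=0$, and let the columns of $U_\perp$ span $\range(B_0)^\perp$.
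\begin{enumerate}
\item[(i)] If $U_\perp^\top[A\ B]$ is the same for all models in $\mathcal C$, then $\mathfrak R_T\asymp\log T$. Otherwise $\mathfrak R_T\asymp\sqrt T$.
\item[(ii)] In the first case, suppose that $m<n$ and $p\ge1$. Replace the penalty by $R=\epsilon I$, and let $\cS$ contain the resulting triples for all $\epsilon\in[0,1]$. Then $\mathfrak R_T\asymp\log T+\epsilon\sqrt T$ for all large $T$, uniformly in $\epsilon\in[0,1]$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:match}. In the MVC class of \citet{vzl}, $A$ is free and $\range(B)$ is known. By (i), that class retains logarithmic regret exactly when $m=n$. Part (ii) shows that the benefit of a singular penalty is lost gradually: the regret remains logarithmic as long as $\epsilon=O(\log T/\sqrt T)$.

\subsection{Cart--Pole Case Study}
Consider the discretized cart--pole of \citet{vzl}, with masses $M_c,M_p$, pole length $\ell$, actuator gain $g_u$, gravity $g$, and sampling interval $h$. With $v=(0,0,1,1/\ell)^\top$ and the standard basis $\mathbf e_i$, its matrices can be written as
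\[
A=I+hJ+\frac{hM_pg}{M_c}\,v\mathbf e_2^\top,\qquad B=\frac{hg_u}{M_c}\,v,\qquad
J=\mathbf e_1\mathbf e_3^\top+\mathbf e_2\mathbf e_4^\top+\frac g\ell\,\mathbf e_4\mathbf e_2^\top .
\]
The vectors $v,Jv,J^2v,J^3v$ are independent, so the pair is controllable. The masses and the actuator gain enter only along $v$. If $h$, $g$, and $\ell$ are known, the two remaining coefficients therefore define a class that is matched for $R=0$. Its minimax regret is of order $\log T$ for MVC and $\log T+\epsilon\sqrt T$ for $R=\epsilon$. If the learner knows $v$ but treats all of $A$ as unknown, CI still holds for MVC, yet the minimax regret is of order $\sqrt T$.

\section{Conclusion}
Under adversarial disturbances, an affine class of controllable systems admits logarithmic regret exactly when its uncertainty is matched by unpenalized inputs. The rate is then the same as for a known system, and otherwise it is $\sqrt T$. Our constants come from compactness arguments. Their dependence on the dimensions, and the existence of an efficient algorithm with the same rates, remain open.

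\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2019)]{abhks} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.
\bibitem[{\AA}str\"om and Wittenmark(1973)]{aw} K.~J. {\AA}str\"om and B.~Wittenmark. On self tuning regulators. \emph{Automatica}, 9, 1973.
\bibitem[Boffi et~al.(2021)]{bts} N.~Boffi, S.~Tu, and J.-J. Slotine. Regret bounds for adaptive nonlinear control. In \emph{L4DC}, 2021.
\bibitem[Cassel et~al.(2020)]{cck} A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{ICML}, 2020.
\bibitem[Chen and Hazan(2021)]{ch} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. In \emph{COLT}, 2021.
\bibitem[Corless and Leitmann(1981)]{cl} M.~Corless and G.~Leitmann. Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems. \emph{IEEE Trans.\ Automat.\ Control}, 26, 1981.
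\bibitem[Forssell and Ljung(1999)]{fl} U.~Forssell and L.~Ljung. Closed-loop identification revisited. \emph{Automatica}, 35, 1999.
\bibitem[Foster and Simchowitz(2020)]{fs} D.~Foster and M.~Simchowitz. Logarithmic regret for adversarial online control. In \emph{ICML}, 2020.
\bibitem[Hazan et~al.(2020)]{hks} E.~Hazan, S.~Kakade, and K.~Singh. The nonstochastic control problem. In \emph{ALT}, 2020.
\bibitem[Jedra and Proutiere(2022)]{jp} Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. In \emph{AISTATS}, 2022.
\bibitem[Liu(2026a)]{liua} Z.~Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\bibitem[Liu(2026b)]{liub} Z.~Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
\bibitem[Simchowitz(2020)]{sim} M.~Simchowitz. Making non-stochastic control (almost) as easy as stochastic. In \emph{NeurIPS}, 2020.
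\bibitem[Simchowitz and Foster(2020)]{sf} M.~Simchowitz and D.~Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, 2020.
\bibitem[van~der Hoeven et~al.(2022)]{hzc} D.~van~der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. A regret-variance trade-off in online learning. In \emph{NeurIPS}, 2022.
\bibitem[Vignola et~al.(2026)]{vzl} L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
\bibitem[Willems et~al.(2005)]{wil} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor. A note on persistency of excitation. \emph{Systems Control Lett.}, 54, 2005.
\bibitem[Xu(2026)]{xu} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem[Ziemann and Sandberg(2021)]{zs} I.~Ziemann and H.~Sandberg. On uninformative optimal policies in adaptive LQR with unknown $B$-matrix. In \emph{L4DC}, 2021.
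\end{thebibliography}

\appendix
\section{Technical Lemmas}\label{app:tech}
\subsection{Riccati Solution and Uniform Stability}
For a regular triple, the equation $P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA$ has a unique positive definite solution $P_\Theta$. With $K_\Theta=-(R+B^\top P_\Theta B)^{-1}B^\top P_\Theta A$, the matrix $L_\Theta=A+BK_\Theta$ is Schur stable \citep[Appendix~A.1]{vzl}. Rearranging gives
\begin{equation}\label{eq:ric}
RK_\Theta+B^\top P_\Theta L_\Theta=0,\qquad
P_\Theta=Q+A^\top P_\Theta L_\Theta=Q+K_\Theta^\top RK_\Theta+L_\Theta^\top P_\Theta L_\Theta .
\end{equation}

\begin{lemma}\label{lem:ric}
The matrices $P_\Theta$ and $K_\Theta$ are continuous on $\cS$. There are $\kappa_0\ge1$, $\rho_0\in(0,1)$, and $r_0>0$, depending only on $\cS$, with the following property. If $(\Theta,Q,R)\in\cS$ and $\|[A'\ B']-\Theta\|$, $\|K-K_\Theta\|$, and $\|\Phi-L_\Theta\|$ are at most $r_0$, then for all $j\ge0$,
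\[
\|K\|\le\kappa_0,\qquad\|(A'+B'K)^j\|\le\kappa_0\rho_0^j,\qquad\|\Phi^j\|\le\kappa_0\rho_0^j .
\]
\end{lemma}
\begin{proof}
The derivative of the Riccati equation in $P$ is the invertible map $X\mapsto X-L_\Theta^\top XL_\Theta$. The implicit function theorem and uniqueness give continuity. By \eqref{eq:ric} and compactness, $cI\preceq P_\Theta\preceq CI$ and $L_\Theta^\top P_\Theta L_\Theta\preceq(1-2c)P_\Theta$ on $\cS$. Every $M$ in a ball of fixed radius around $L_\Theta$ therefore satisfies $M^\top P_\Theta M\preceq(1-c)P_\Theta$, which bounds its powers. For small $r_0$, this ball contains $A'+B'K$ and $\Phi$.
\end{proof}

\subsection{Coercivity and Testing}
The next lemma replaces strong convexity of the cost.

\begin{lemma}\label{lem:coer}
For $(\Theta,Q,R)\in\cS$ and $d=[e;v]$, we have $\|e\|^2\le C\|d\|_W^2$ and $\|d\|^2\le C(\|d\|_W^2+\|\Theta d\|^2)$.
\end{lemma}
\begin{proof}
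The first bound follows from $Q\succeq cI$. If $\|d\|_W=0$ and $\Theta d=0$, then $e=0$ and $v\in\ker R\cap\ker B$, so $d=0$. Compactness of $\cS$ and of the unit sphere gives the second bound.
\end{proof}

\begin{lemma}\label{lem:test}
Under $\PP_i$, $i\in\{0,1\}$, suppose that we observe a seed and $o_t=m^i_t+\zeta_t$ for $t\le k$. The seed has the same law under both measures and is independent of $(\zeta_t)$, and $m^i_t$ is a function of the seed and $o_1,\dots,o_{t-1}$. If $\sum_t\|m^0_t-m^1_t\|^2\le\beta^2$ almost surely under both measures, then $\operatorname{TV}(\PP_0,\PP_1)\le C\beta$.
\end{lemma}
\begin{proof}
The density $f$ of $\zeta_t$ has a Lipschitz, compactly supported square root. Hence
\[
h_t:=\tfrac12\int\Bigl(\sqrt{f(o-m_t^0)}-\sqrt{f(o-m_t^1)}\Bigr)^2do\le C\|m^0_t-m^1_t\|^2 .
\]
Let $p^i_t$ be the density of the seed and the first $t$ observations, and put $\alpha_t=\int(p_t^0p_t^1)^{1/2}$. Then $\alpha_0=1$ and
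$\alpha_{t-1}-\alpha_t=\int(p^0_{t-1}p^1_{t-1})^{1/2}h_t\le\frac12(\E_0h_t+\E_1h_t)$.
Summing gives $1-\alpha_k\le C\beta^2$. Finally, $\operatorname{TV}^2\le2(1-\alpha_k)$.
\end{proof}

\section{Matched Uncertainty}\label{app:match}
\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $\Theta,\Theta'\in\cD$. Since $\Pi_\Theta N_{\Theta'}=\Pi_\Theta[B'-B;0]$ and $\Theta'-\Theta\in\cH$,
\[
\|\Pi_\Theta(I-\Pi_{\Theta'})\|=\|\Pi_\Theta N_{\Theta'}N_{\Theta'}^\dagger\|\le C\chi(\Theta).
\]
Orthogonal projectors of equal rank satisfy $\|\Pi-\Pi'\|=\|\Pi(I-\Pi')\|$, both sides being the sine of the largest principal angle. Thus $\chi(\Theta')\le\chi(\Theta)+\|\Pi_\Theta-\Pi_{\Theta'}\|\le C\chi(\Theta)$, which proves the first claim.

By \citet[Appendix~B]{vzl}, CI holds at $\Theta$ if and only if $H_B^\top P_\Theta L_\Theta=0$ for all $H\in\cH$ with $H_A+H_BK_\Theta=0$. In a matched class, every $H_B$ equals $B\Delta$ for some $\Delta$ with $R\Delta=0$. Then \eqref{eq:ric} gives $H_B^\top P_\Theta L_\Theta=-\Delta^\top RK_\Theta=0$.
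\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mvc}]
For $R=0$, the class is matched if and only if $U_\perp^\top H=0$ on $\cH$, so (i) follows from Theorem~\ref{thm:main}. For (ii), $B_0$ has full column rank, and each $H\in\cH$ equals $B_0\Delta_H$ with $\|\Delta_H\|_F\asymp\|H\|_F$. For $R=\epsilon I$, definition \eqref{eq:mu} gives
\[
\tfrac12\min\{\sigma_{\min}(B_0),\epsilon\}^2\|\Delta_H\|_F^2\le\mu_{\Theta_0}(H)^2\le\epsilon^2\|\Delta_H\|_F^2 .
\]
Hence $\chi\asymp\epsilon$ on $[0,1]$, and the uniform bounds of Theorem~\ref{thm:main} apply.
\end{proof}

\section{Proof of the Regret Upper Bound}\label{app:upper}
Throughout, $a\ge a_0$ with $a_0$ sufficiently large, and no constant depends on $a$. Put $\hat L=\hat A+\hat B\hat K$. For an expert $\xi=(\Theta,K)$, put $E_\xi=\Theta-\hat\Theta-\hat B\Delta_\xi$, and let
\[
\mu=\max_{\xi\in\Xi}\bigl(\|E_\xi\|_F^2+\|R\Delta_\xi\|_F^2\bigr)^{1/2}.
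\]

\begin{lemma}\label{lem:warm}
We have $\operatorname{diam}\hat\cD\le C/a$, $\|\Delta_\xi\|\le C/a$, and $\mu\le C\chi/a$. Moreover, $\|x_\tau\|\le C$ and $\sum_{t<\tau}\|z_t\|_W^2\le Ca^2$.
\end{lemma}
\begin{proof}
The block Hankel matrix of depth $n+1$ of $(\bar u_t)$ contains every standard basis vector as a column, so it has full row rank. For such an input and a controllable pair, the matrix $\bar Z=[\bar z_1\cdots\bar z_{\tau_0}]$ of the noiseless state--input trajectory has full row rank \citep[Corollary~2]{wil}. Take $\bar x_1=0$. By compactness, $\bar Z\bar Z^\top\succeq cI$ on $\cS$.

The observed matrix $Z=[z_1\cdots z_{\tau_0}]$ satisfies $\|Z-a\bar Z\|\le C$, so $ZZ^\top\succeq ca^2I$ for large $a_0$. Any $\Theta,\Theta'\in\hat\cD$ satisfy $\|(\Theta-\Theta')Z\|_F\le2\sqrt{\tau_0}$. This bounds the diameter, and hence $\Delta_\xi$. Since $\Delta_\xi$ attains the minimum defining $\mu_{\hat\Theta}(\Theta-\hat\Theta)$, Lemma~\ref{lem:match} gives $\mu\le\chi(\hat\Theta)\operatorname{diam}\hat\cD\le C\chi/a$.

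For large $a_0$ the diameter is at most $r_0$, so $\hat K\in\cK(\Theta_\star)$ by Lemma~\ref{lem:ric}. The states are at most $Ca$ in norm up to time $\tau_0+1$. Afterwards, $\|x_t\|\le Ca\rho^{t-\tau_0-1}+C$ up to time $\tau$. The last two claims follow from the choice of $\tau$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Equation \eqref{eq:input} has a unique solution, and $\|z_t\|,\|z^\xi_t\|\le C$ for all $t\ge\tau$ and $\xi\in\Xi$.
\end{lemma}
\begin{proof}
Let $C_0$ bound both $\|x_\tau\|$ and $\|\hat B\|$, put $\gamma=\kappa/(1-\rho)$, and define
\begin{align*}
C_1&=(1+\kappa)(\kappa C_0+2\gamma),& C_2&=2\kappa C_1+1,\\
C_3&=\kappa C_0+\gamma(C_0C_2+2),& C_4&=(1+\kappa)C_3+C_2 .
\end{align*}
Let $\delta=\max_\xi\|\Delta_\xi\|$. By Lemma~\ref{lem:warm}, we can take $a_0$ so large that $C_4\operatorname{diam}\hat\cD\le1$, $\delta\le1/2$, and $\delta(C_1+C_4)\le1$. In particular, \eqref{eq:input} is uniquely solvable. We show by induction that
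\[
\|z^\xi_t\|\le C_1,\qquad\|u_t-\hat Kx_t\|\le C_2,\qquad\|z_t\|\le C_4 .
\]
Assume these bounds at all times $s$ with $\tau\le s<t$. Then $\|x_{s+1}-\Theta z_s\|\le2$ for all $\Theta\in\hat\cD$. Since $K\in\cK(\Theta)$, unrolling \eqref{eq:expert} gives $\|z_t^\xi\|\le C_1$. Unrolling
\[
x_{s+1}=\hat Lx_s+\hat B(u_s-\hat Kx_s)+(x_{s+1}-\hat\Theta z_s)
\]
gives $\|x_t\|\le C_3$. With $q=\|u_t-\hat Kx_t\|$, we thus have $\|z_t\|\le C_4+q-C_2$. Equation \eqref{eq:input} now yields
\[
q\le2\kappa C_1+\delta(C_1+C_4)+\delta(q-C_2)\le C_2+\delta(q-C_2).
\]
Hence $q\le C_2$ and $\|z_t\|\le C_4$.
\end{proof}

\begin{lemma}\label{lem:agg}
For a sufficiently small constant $\eta$, every $T\ge\tau$, and every $\xi\in\Xi$,
\[
\sum_{t=\tau}^T\bigl(\|z_t\|_W^2-\|z^\xi_t\|_W^2\bigr)\le\eta^{-1}\log|\Xi|+C(1+\mu^2T).
\]
\end{lemma}
\begin{proof}
Suppressing the index $\xi$, write
\[
d_t=z^\xi_t-z_t=[e_t;v_t],\qquad
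\ell_t=\|z^\xi_t\|_W^2-\|z_t\|_W^2=2z_t^\top Wd_t+\|d_t\|_W^2 .
\]
Put $\bar e_t=\langle e_t\rangle_t$, $V_t=\langle\|d_t\|_W^2\rangle_t$, $D_t=\langle\|d_t\|^2\rangle_t$, and $D=\sum_tD_t$. All sums run over $\tau\le t\le T$, and the constants below do not depend on $\eta$.

\emph{Weights.} Lemma~\ref{lem:bounded} gives $|\ell_t|\le C\|d_t\|\le C$. Take $\eta$ small enough that $\eta|\ell_t|\le1/4$. Since $\pi_{t+1}/\pi_t=\exp(-\eta\ell_t)/\langle\exp(-\eta\ell_t)\rangle_t$,
\begin{equation}\label{eq:ratio}
\pi_t\le2\pi_{t+1},\qquad|\pi_{t+1}/\pi_t-1|\le2\eta\bigl(|\ell_t|+\langle|\ell_t|\rangle_t\bigr).
\end{equation}

\emph{Coercivity.} By \eqref{eq:expert}, $e_{t+1}=\Theta d_t$. Lemma~\ref{lem:coer} and \eqref{eq:ratio} give $D_t\le C(V_t+V_{t+1})$ for $t<T$. As $D_T\le C$,
\begin{equation}\label{eq:VD}
\textstyle\sum_tV_t\ge cD-C .
\end{equation}

\emph{Tracking.} The input equation \eqref{eq:input} says that $\langle v_t+\Delta_\xi d_t-\hat Ke_t\rangle_t=0$. The decomposition $\Theta=\hat\Theta+\hat B\Delta_\xi+E_\xi$ gives
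\[
e_{t+1}=\hat Le_t+\hat B(v_t+\Delta_\xi d_t-\hat Ke_t)+E_\xi d_t .
\]
Consequently,
\begin{equation}\label{eq:mean}
\langle e_{t+1}\rangle_t=\hat L\bar e_t+\langle E_\xi d_t\rangle_t,\qquad
R\langle v_t\rangle_t=R\hat K\bar e_t-\langle R\Delta_\xi d_t\rangle_t .
\end{equation}
Both $|\ell_t|$ and $\|e_{t+1}\|$ are at most $C\|d_t\|$. By \eqref{eq:ratio} and Cauchy--Schwarz, $\|\bar e_{t+1}-\langle e_{t+1}\rangle_t\|\le C\eta D_t$. Hence
$\|\bar e_{t+1}-\hat L\bar e_t\|\le\mu\sqrt{D_t}+C\eta D_t$.
Since $\bar e_\tau=0$ and $\|\hat L^j\|\le\kappa\rho^j$,
\begin{equation}\label{eq:track}
\textstyle\sum_t\|\bar e_t\|\le C\mu\sqrt{TD}+C\eta D .
\end{equation}
The second identity in \eqref{eq:mean} and the bound on $z_t$ also give
\begin{equation}\label{eq:loss}
\langle\ell_t\rangle_t=V_t+2x_t^\top Q\bar e_t+2u_t^\top R\langle v_t\rangle_t\ge V_t-C\|\bar e_t\|-C\mu\sqrt{D_t}.
\end{equation}

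\emph{Potential.} The inequality $\exp(-s)\le1-s+s^2$ for $|s|\le1/4$ implies
$-\eta^{-1}\log\langle\exp(-\eta\ell_t)\rangle_t\ge\langle\ell_t\rangle_t-C\eta D_t$.
The left side telescopes. Summing and using \eqref{eq:VD}, \eqref{eq:track}, and \eqref{eq:loss}, we obtain
\[
-\frac1\eta\log\Bigl\langle\exp\Bigl(-\eta\sum_t\ell_t\Bigr)\Bigr\rangle_\tau\ge(c-C\eta)D-C\mu\sqrt{TD}-C .
\]
Fix $\eta$ so that also $C\eta\le c/2$. Minimizing over $D$ bounds the right side below by $-C(1+\mu^2T)$. Since $\pi_\tau$ is uniform, the left side is at most $\sum_t\ell_t(\xi)+\eta^{-1}\log|\Xi|$ for each $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<\tau$, Lemma~\ref{lem:warm} gives $R_T\le Ca^2$. Otherwise, let $K'\in\cK(\Theta_\star)$ and choose $\xi=([A\ B],K)\in\Xi$ within distance $1/T$ of $(\Theta_\star,K')$. The trajectory $x_t^{K'}$ is bounded. By Lemma~\ref{lem:bounded}, the disturbance reconstructed by $\xi$ is within $C/T$ of $w_t$. Therefore
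\[
\bigl\|x^\xi_{t+1}-x^{K'}_{t+1}-(A+BK)(x^\xi_t-x^{K'}_t)\bigr\|\le C/T,
\]
and $\|z^\xi_t-z^{K'}_t\|\le C\rho^{t-\tau}+C/T$. The costs of these two bounded trajectories on $[\tau,T]$ thus differ by at most $C$. The cost of $K'$ before time $\tau$ is nonnegative, so Lemmas~\ref{lem:warm} and~\ref{lem:agg} give
\[
R_T\le C\bigl(a^2+\log T+\chi^2T/a^2\bigr).
\]
Substituting $a^2=\max\{a_0^2,\chi\sqrt T\}$ completes the proof in both cases.
\end{proof}

\section{Proof of the Regret Lower Bound}\label{app:lower}
In this appendix, constants may also depend on $r$ and $\omega$. We write $\Theta_0=[A\ B]$, $N=N_{\Theta_0}$, and $\Pi=\Pi_{\Theta_0}$, and we let $\bar P,\bar K,\bar L$ be the Riccati quantities of $\Theta_0$.

\subsection{A Family of Scenarios}
Consider the linear space
\[
\mathcal V=\{\Lambda=[Y;K]\in\R^{(n+m)\times n}:B^\top Y+RK=0\}=\{\Lambda:\Pi\Lambda=\Lambda\},
\]
and put $\Phi=(Q+A^\top Y)^{-1}Y$ wherever the inverse exists. By \eqref{eq:ric}, $\bar\Lambda=[\bar P\bar L;\bar K]$ belongs to $\mathcal V$, and at this point $Q+A^\top Y=\bar P$ and $\Phi=\bar L$. Let $\mathcal V_0=\{\bar\Lambda+\Pi X:\|X\|\le s_0\}$, which is a neighborhood of $\bar\Lambda$ in $\mathcal V$.

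Fix $H\in\cH$ with $\|H\|_F\le1$ and $\mu_{\Theta_0}(H)=\chi$. For $\Lambda\in\mathcal V_0$ and $0\le\delta\le\delta_0$, put $[A_\delta\ B_\delta]=\Theta_0+\delta H$ and $L_\delta=A_\delta+B_\delta K$. The \emph{scenario} $(\Lambda,\delta)$ consists of the model $\Theta_0+\delta H$ and the disturbance defined by
\[
y_1=0,\qquad y_{t+1}=\Phi y_t+\zeta_t,\qquad w_t=y_{t+1}-L_\delta y_t=\zeta_t+(\Phi-L_\delta)y_t .
\]
The feedback $K$ produces $x_t=y_t$ for every value of $\delta$.

We choose the constants $s_0>0$ and $0<\delta_0\le\min\{r,r_0\}$ as follows. First, $\|(Q+A^\top Y)^{-1}\|\le C$, $\|K-\bar K\|\le r_0/2$, and $\|\Phi-\bar L\|\le r_0$ on $\mathcal V_0$. Lemma~\ref{lem:ric} then gives $K\in\cK(\Theta_0+\delta H)$ and $\|y_t\|\le\kappa/(1-\rho)$. Second, since $\|\Phi-L_\delta\|\le C(s_0+\delta_0)$, we can decrease both constants until every scenario is $\omega$-white.

Finally, define
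\[
Q_K=Q+K^\top RK,\qquad\Psi_\delta=\sum_{j\ge0}(L_\delta^\top)^jQ_K\Phi^j,\qquad g_\delta=RK+B_\delta^\top\Psi_\delta\Phi .
\]
These matrices are bounded by $C$, and $\Psi_\delta$ is the unique solution of $\Psi=Q_K+L_\delta^\top\Psi\Phi$. For $\delta=0$, the matrix $Q+A^\top Y$ solves this equation, because
\[
Q_K+(A+BK)^\top Y=Q+A^\top Y+K^\top(RK+B^\top Y)=Q+A^\top Y .
\]
Therefore
\begin{equation}\label{eq:g0}
\Psi_0\Phi=Y,\qquad g_0=0 .
\end{equation}

For a policy run in a scenario, put
\[
d_t=[e_t;v_t]=z_t-[y_t;Ky_t],\qquad\nu_t=u_t-Kx_t=v_t-Ke_t,\qquad V=\sum_{t\le T}\E\|d_t\|_W^2 .
\]
If $V=\infty$ in some scenario, then $\E[R_T]=\infty$ there. When proving a claim, we may thus assume that $V<\infty$ in the scenarios it uses. We have $e_1=0$ and $e_{t+1}=(\Theta_0+\delta H)d_t=L_\delta e_t+B_\delta\nu_t$. Lemma~\ref{lem:coer} gives
\begin{equation}\label{eq:energy}
\sum_{t<T}\E\bigl[\|d_t\|^2+\|\nu_t\|^2\bigr]\le CV .
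\end{equation}

\begin{lemma}\label{lem:excess}
Let $G=T\|g_\delta\|_F^2$. In the scenario $(\Lambda,\delta)$, every policy satisfies
\[
\E[R_T]\ge\frac V2+2\sum_{t<T}\E[\nu_t^\top g_\delta y_t]+cG-C .
\]
In particular, $\E[R_T]\ge V/2-C$ when $\delta=0$.
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the expected total cost of the policy minus that of the gain $K$. The difference of their stage costs is $\|d_t\|_W^2+2e_t^\top Q_Ky_t+2\nu_t^\top RKy_t$. For $t<T$, the vector $e_{t+1}$ is independent of $\zeta_t$, so
\[
\E[e_{t+1}^\top\Psi_\delta y_{t+1}]=\E[e_t^\top(\Psi_\delta-Q_K)y_t]+\E[\nu_t^\top B_\delta^\top\Psi_\delta\Phi y_t].
\]
Summing over $t<T$ eliminates the terms $e_t^\top Q_Ky_t$ and gives
\begin{equation}\label{eq:excess}
\mathcal X=V+2\sum_{t<T}\E[\nu_t^\top g_\delta y_t]+2\,\E\bigl[d_T^\top W[y_T;Ky_T]-e_T^\top\Psi_\delta y_T\bigr].
\end{equation}
The last term is at most $C\sqrt V\le V/2+C$ in absolute value.

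Apply \eqref{eq:excess} to the feedback $K-sg_\delta$, which belongs to $\cK(\Theta_0+\delta H)$ for all sufficiently small $s>0$ by Lemma~\ref{lem:ric}. Its states are bounded and $\nu_t=-sg_\delta(y_t+e_t)$. Hence $\|\nu_t\|,\|e_t\|\le Cs\|g_\delta\|$, and its value of $V$ is at most $Cs^2G$. Also, $\E\|g_\delta y_t\|^2\ge\sigma^2\|g_\delta\|_F^2$ for $t\ge2$. The excess cost of this feedback is therefore at most $(Cs^2-2s\sigma^2)G+C$, which is at most $-cG+C$ for a small constant $s$. Subtracting this from \eqref{eq:excess} for the given policy proves the bound. The last claim follows from \eqref{eq:g0}.
\end{proof}

\subsection{Every Unmatched Direction Changes the Gradient}
\begin{lemma}\label{lem:grad}
Suppose that $\chi>0$ and that $B\ker R\ne\R^n$ for every triple in $\cS$. There are $\Lambda\in\mathcal V_0$ and a constant $\delta_1\in(0,\delta_0]$ such that $c\chi\delta\le\|g_\delta\|_F\le C\chi\delta$ for all $0\le\delta\le\delta_1$.
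\end{lemma}
\begin{proof}
\emph{Expansion.} By \eqref{eq:g0},
$\Psi_\delta-\Psi_0=L_\delta^\top(\Psi_\delta-\Psi_0)\Phi+\delta(H_A+H_BK)^\top Y$.
It follows that
\[
g_\delta=\delta H_B^\top Y+\delta\sum_{j\ge0}(L_\delta^jB_\delta)^\top(H_A+H_BK)^\top Y\Phi^{j+1}.
\]
Put $F=[F_A\ F_B]=\Pi[H;0]/\chi$, so that $\Pi F=F$ and $\|F\|_F=1$. Since $\Pi\Lambda=\Lambda$, we have $H^\top Y=[H;0]^\top\Lambda=\chi F^\top\Lambda$. Telescoping the powers gives
\begin{equation}\label{eq:impulse}
\|L_\delta^jB_\delta-L_0^jB\|\le C\delta(j+1)\rho^j .
\end{equation}
Therefore
\begin{equation}\label{eq:expand}
\|g_\delta-\chi\delta\,\Gamma(F,\Lambda)\|_F\le C\chi\delta^2,
\end{equation}
where $\Gamma$ is defined by
\begin{equation}\label{eq:Gamma}
\Gamma(F,\Lambda)=F_B^\top\Lambda+B^\top M\Phi,\qquad M=(F_A+F_BK)^\top\Lambda+(A+BK)^\top M\Phi .
\end{equation}

\emph{Nonvanishing.} Let $F$ now be any matrix with $\Pi F=F$, and suppose that $\Gamma(F,\cdot)=0$ on $\mathcal V_0$. We show that $F=0$. The function $\Gamma(F,\cdot)$ is rational on $\mathcal V$. It is regular wherever $Q+A^\top Y$ and the linear equation for $M$ are invertible. This is the case on $\mathcal V_0$, and also near $\Lambda=0$, where $\Phi$ is small. Hence $\Gamma(F,\cdot)$ vanishes near $0$ as well. There, \eqref{eq:Gamma} becomes
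\[
M=F_A^\top\Lambda+A^\top M\Phi+K^\top\Gamma=F_A^\top\Lambda+A^\top M\Phi,
\qquad\text{so}\qquad M=\sum_{j\ge0}(A^\top)^jF_A^\top\Lambda\Phi^j .
\]
Take $\lambda=[y;k]\in\ker N^\top$ with $y\ne0$, and let $\Lambda=s\lambda y^\top\in\mathcal V$ with $s\ne0$ small. Then $\Lambda\Phi=\varphi\Lambda$ for the scalar
\[
\varphi=s\,y^\top(Q+sA^\top yy^\top)^{-1}y=s\,y^\top Q^{-1}y+O(s^2).
\]
The equation $\Gamma=0$ thus reads
\[
F_B^\top\lambda+\sum_{j\ge0}\varphi^{j+1}B^\top(A^\top)^jF_A^\top\lambda=0 .
\]
As $s$ varies, $\varphi$ covers a punctured neighborhood of zero, so every coefficient of this power series vanishes. This gives $F_B^\top\lambda=0$, and controllability gives $F_A^\top\lambda=0$.

At least one such $\lambda$ exists. Indeed, choose $y\ne0$ orthogonal to $B\ker R$. Then $B^\top y\in\range(R)$, and $k=-R^\dagger B^\top y$ works. The admissible $\lambda$ thus form the complement of a proper subspace of $\ker N^\top=\range(\Pi)$, and they span that space. Hence $F^\top\Pi=0$, that is, $F=0$.

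\emph{Uniformity.} The quantity $\max_{\|X\|\le s_0}\|\Gamma(F,\bar\Lambda+\Pi X)\|_F$ is continuous in the triple and in $F$. We have shown that it is positive on the compact set where the triple lies in $\cS$, $\Pi F=F$, and $\|F\|_F=1$. It therefore lies between two positive constants. Choose a maximizing $\Lambda$ and apply \eqref{eq:expand}.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Lemma~\ref{lem:excess} gives $\E[R_T]\ge-C$ in any scenario with $\delta=0$. This settles the case $\chi=0$ and the case $\chi\sqrt T\le\delta_1^{-2}$. Otherwise, take $\Lambda$ from Lemma~\ref{lem:grad} and put $\delta=(\chi^2T)^{-1/4}\le\delta_1$. Then $G=T\|g_\delta\|_F^2$ satisfies
\[
G\ge c\chi\sqrt T,\qquad\delta^2G\le C .
\]
We use the subscripts $0$ and $\delta$ for the scenarios $(\Lambda,0)$ and $(\Lambda,\delta)$. Let $S=\sum_{t<T}\|\nu_t\|^2$ and $q=\PP_\delta(S>\alpha G)$, where $\alpha\in(0,1)$ is chosen at the end. Until then, the constants do not depend on $\alpha$.

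\emph{Small deviations are costly in scenario $\delta$.} By Cauchy--Schwarz, $|\sum_{t<T}\nu_t^\top g_\delta y_t|\le C\sqrt{GS}$. Splitting on the event $\{S>\alpha G\}$ and using \eqref{eq:energy} gives $\E_\delta\sqrt S\le\sqrt{\alpha G}+C\sqrt{qV_\delta}$. Lemma~\ref{lem:excess} therefore yields
\begin{equation}\label{eq:alt}
\E_\delta[R_T]\ge\frac{V_\delta}2-C\sqrt{qGV_\delta}+(c-C\sqrt\alpha)G-C\ge(c-C\sqrt\alpha-Cq)G-C .
\end{equation}

\emph{Small deviations do not reveal the scenario.} Modify the policy so that it plays $\nu_t=0$ from the first round in which its proposed input would make $\sum_{s\le t}\|\nu_s\|^2$ exceed $\alpha G$. Whether this happens before round $T$ is determined by the seed and the states. In either scenario, its probability equals that of $\{S>\alpha G\}$ under the original policy.

In scenario $i\in\{0,\delta\}$, we have $x_t=y_t+e^i_t$ with $e^i_t=\sum_{s<t}L_i^{t-1-s}B_i\nu_s$. Hence
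\[
x_{t+1}=m^i_t+\zeta_t,\qquad m^i_t=\Phi x_t+e^i_{t+1}-\Phi e^i_t ,
\]
and both means are functions of the observed history. For the modified policy, \eqref{eq:impulse} and Young's convolution inequality give
$\sum_{t<T}\|m^\delta_t-m^0_t\|^2\le C\delta^2\alpha G\le C\alpha$
on every history. Apply Lemma~\ref{lem:test} to the modified policy. Then apply Markov's inequality, \eqref{eq:energy}, and Lemma~\ref{lem:excess} to the original one. This gives
\[
q\le\PP_0(S>\alpha G)+C\sqrt\alpha\le\frac{C(\E_0[R_T]+C')}{\alpha G}+C\sqrt\alpha ,
\]
where $C'$ is the additive constant of Lemma~\ref{lem:excess}.

Thus either $\E_0[R_T]\ge\alpha^2G-C'$ or $q\le C\sqrt\alpha$. For a sufficiently small constant $\alpha$, the second alternative and \eqref{eq:alt} give $\E_\delta[R_T]\ge cG-C$. Since $G\ge c\chi\sqrt T$, the claim holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
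We integrate a two-point bound along a segment, as in \citet[Section~6]{liub}. The last $m$ rows of $\Pi$ are not all zero. Otherwise the $n$-dimensional space $\ker N^\top$ would equal $\R^n\times\{0\}$, forcing $B=0$. By compactness of $\cS$, we can therefore choose $X$ with $\|X\|=1$ such that the lower block $K'$ of $\Pi X$ satisfies $\|K'\|\ge c$.

For $s\in[0,s_0]$, consider the scenario $(\bar\Lambda+s\Pi X,0)$, with gain $K_s=\bar K+sK'$ and matrix $\Phi_s$. All these scenarios have the same model. The vector $b_t=u_t-\bar Kx_t$ is thus the same function of the seed and $w_1,\dots,w_{t-1}$ in each of them. Define
\[
y^s_t=\sum_{j<t}(A+BK_s)^{t-1-j}w_j,\qquad f_t(s)=sK'y^s_t,\qquad\mathcal L_t(s)=\E_s\|b_t-f_t(s)\|^2 .
\]
In scenario $s$, we have $y_t=y_t^s$ and $v_t-\bar Ke_t=b_t-f_t(s)$. Lemma~\ref{lem:excess} and \eqref{eq:energy} give
\begin{equation}\label{eq:risk}
\E_s[R_T]\ge c\sum_{t<T}\mathcal L_t(s)-C .
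\end{equation}

Fix $2\le t<T$ and $s\le s_0/2$, and put $s'=s+\beta/\sqrt t$ with $\beta\le s_0/2$. The conditional mean $(\Phi_s-A-BK_s)y^s_j$ of $w_j$ is $C$-Lipschitz in $s$ on all histories whose disturbances have norm at most one. By Lemma~\ref{lem:test}, the laws of the seed and $w_1,\dots,w_{t-1}$ under $s$ and $s'$ are within total variation $C\beta$. Fix the constant $\beta>0$ so that this is at most $1/4$.

Under $\PP_s$, the difference $f_t(s')-f_t(s)$ equals $(s'-s)K'\zeta_{t-1}$ plus a function of $w_1,\dots,w_{t-2}$. The projections of $\zeta_{t-1}$ on unit vectors have uniformly bounded densities, and $\|K'\|\ge c$. For a small constant $c$, the event $\|f_t(s')-f_t(s)\|\ge c/\sqrt t$ therefore has $\PP_s$-probability at least $1/2$. Its mass under $\min\{\PP_s,\PP_{s'}\}$ is at least $1/4$. On this event, $\|b_t-f_t(s)\|^2+\|b_t-f_t(s')\|^2\ge c^2/(2t)$. Hence
\[
\mathcal L_t(s)+\mathcal L_t(s+\beta/\sqrt t)\ge c/t .
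\]
Integrating over $s\in[0,s_0/2]$ gives $\int_0^{s_0}\mathcal L_t(s)\,ds\ge c/t$. Summing over $t$ and averaging \eqref{eq:risk} over $s$ shows that $\E_s[R_T]\ge c\log T-C$ for some $s$.
\end{proof}

\end{document}
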